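# Block Coordinate Descent for Facility Location with Endogenous Demand Learning Can Visit Every Location Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a planner can pay to reduce demand variance, location and learning decisions must be optimized together. Abtahi, Rahimian, and Khademi (2026) do so by block coordinate descent and report large savings over enumeration. We ask whether any such saving can be guaranteed, and we determine the worst case exactly. With $m$ facilities, the algorithm with exact steps can visit every feasible location plan, which means all $2^m$ plans when the cardinality constraint is redundant. The instance has $O(m^2)$ customers and $O(m)$-bit data, and one customer has a specially chosen learning curve. With zero installation costs and only the standard square-root curve, the algorithm can visit all $\binom mp$ plans that open $p<m$ facilities, and every plan but the last can exceed the optimal cost by any prescribed factor. Both counts are the largest possible without a proximal term, and both examples can be scaled to withstand any bounded one. Without a proximal term, the two approximate variants also have bad cases with a single customer. The sample average variant can visit $2^{m-1}$ plans with probability arbitrarily close to $1-2^{-M}$, where $M$ is the sample size. The piecewise-linear variant can cycle forever on any grid with a negative interior breakpoint.

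**Key words:** Facility location, Demand learning, Block coordinate descent, Worst-case complexity, Cycling

## 1. Introduction

Demand information can be bought before facilities are built, and how much of it is worth buying depends on which facilities will open. Abtahi, Rahimian, and Khademi (2026), henceforth ARK, model this trade-off as a two-stage stochastic facility location problem (FLP) in which sampling effort reduces the variance of each customer's demand. Their algorithm alternates between the best location plan for the current efforts and the best efforts for the current plan. They prove convergence to a local minimum, provided that the efforts converge and the location step is locally stable, but give no iteration bound. In their experiments, approximate versions of the algorithm are much faster than enumeration.

The goal of this work is to find how far these guarantees can be strengthened. Each step solves its block to global optimality, so one might expect the algorithm to skip most plans. We show that it need not skip any.

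### 1.1. Contributions

First, we determine the exact worst case. A standard descent argument bounds the number of iterations by the number of feasible plans plus one (Proposition 1). We attain this bound with instances of polynomial size, starting from zero effort. Theorem 1 does so for zero installation costs and the square-root learning curve, as in ARK's computational comparison. Only one customer learns before the last plan is reached, and stopping any earlier loses an arbitrary prescribed factor. Theorem 2 does so for general installation costs, using one other curve that ARK's assumptions allow. Corollary 1 extends both lower bounds to bounded proximal terms.

Second, we study the approximate variants without a proximal term, which is how ARK run the first and analyze the second. The sample average variant can need exponentially many iterations on an instance fixed before the sample is drawn (Theorem 3). The piecewise-linear variant can have no stationary point and never stop (Theorem 4).

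These are worst-case results. The instances in Theorems 1–3 use numbers of exponentially different magnitudes, so they do not conflict with ARK's experiments.

### 1.2. Organization

Section 2 reviews related work. Section 3 states the model, the algorithms, and the upper bound. Section 4 treats exact steps, Section 5 treats the approximations, and Section 6 concludes. Two technical proofs appear in the Electronic Companion (EC).

**Notation.** We identify $x\in\{0,1\}^m$ with its set of open facilities and write $|x|=\sum_i x_i$. The standard normal cdf and pdf are $\Phi$ and $\phi$. We write $t_+=\max\{t,0\}$ and $\Psi(z)=z\Phi(z)+\phi(z)=\mathbb E(\zeta+z)_+$, where $\zeta\sim N(0,1)$.

## 2. Related Work

Two lines of research bear on our question.

### 2.1. Alternating Methods in Location and Learning

Alternation has a long history in location analysis (Cooper 1964). Wendell and Hurter (1976) study the partial optima that it finds, and Beck (2015) gives convergence rates when both blocks are continuous and the objective is convex. The model considered here is due to ARK, who build on the costly sensors of Artstein and Wets (1993). We know of no earlier iteration bound for it.

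### 2.2. Worst-Case Constructions

Our examples follow the tradition of Klee and Minty (1972). For Lloyd's alternating $k$-means method on $n$ points, Arthur and Vassilvitskii (2006) prove a $2^{\Omega(\sqrt n)}$ lower bound, which Vattani (2011) improves to $2^{\Omega(n)}$. Brauer (2017) obtains exponential running times for single-swap search in metric facility location. These bounds do not equal the number of feasible configurations. Examples that exhaust all integer assignments are known for outer approximation (Fletcher and Leyffer 1994, Hijazi et al. 2014), which is not a descent method. Here every plan must improve on its predecessor and also solve a global subproblem.

Two of our devices have precedents. Walking along exponentially many points near a parabola appears in the active-set lower bound of Bach et al. (2025). The decomposition in Lemma 1 is a weighted form of the combinatorial number system (Knuth 2011, Section 7.2.1.3).

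## 3. Problem Statement and Formulation

### 3.1. The Model and Its Closed Form

There are $m$ facilities and a set $\mathcal J$ of customers. The planner chooses a plan in $\mathcal X=\{x\in\{0,1\}^m:|x|\le p\}$, with installation costs $u\ge0$. The planner also chooses efforts $n\in[0,b]^{|\mathcal J|}$, with unit costs $d_j>0$.

Customer $j$ has normal demand with mean $\mu_j$ and standard deviation $h_j(n_j)=\sigma_j\eta_j(n_j)$. The *learning curve* $\eta_j$ is positive, strictly convex, and continuously differentiable, with negative derivative. Such curves satisfy Assumption 1 of ARK. We call $\eta(n)=(1+n)^{-1/2}$, which their experiments use, the *standard curve*.

Facility $i$ can supply up to $D_{ij}\ge0$ units to customer $j$ at unit cost $c_{ij}>0$, and unmet demand costs $c_{0j}>c_{ij}$ per unit. For customer $j$, sort the facilities so that $c_{\pi(1)j}\ge\dots\ge c_{\pi(m)j}$, and set $\pi(0)=0$. Let $q_{kj}=c_{\pi(k-1)j}-c_{\pi(k)j}$ and $y_{kj}(x)=\sum_{l\ge k}D_{\pi(l)j}x_{\pi(l)}$. The objective given by ARK's Proposition 1, which we take as the definition of the problem, is

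$$
F(x,n)=u^\top x+d^\top n+\sum_{j\in\mathcal J}\Big\{c_{0j}\mu_j+\sum_{k=1}^m q_{kj}\Big[h_j\Psi\Big(\frac{y_{kj}(x)-\mu_j}{h_j}\Big)-y_{kj}(x)\Big]\Big\}. \tag{1}
$$

We call a customer *plain* if $c_{ij}=1$ for all $i$ and $c_{0j}=1+q$, and we call $q$ its *weight*. Let $f(t,h)=h\Psi(t/h)$. Because $\Psi(z)-z=\Psi(-z)$, a plain customer with open capacity $y$ contributes

$$
\mu+dn+q\,f(\mu-y,h(n)). \tag{2}
$$

This contribution is nonnegative and nonincreasing in $y$. The function $f$ is convex and satisfies

$$
\partial_tf=\Phi(t/h),\qquad \partial_hf=\phi(t/h),\qquad t_+\le f(t,h)\le t_++h\phi(t/h). \tag{3}
$$

### 3.2. The Algorithms

Starting from $n^0$, Algorithm 1 of ARK repeats

$$
x^{k+1}\in\arg\min_{x\in\mathcal X}P(x,n^k),\qquad n^{k+1}\in\arg\min_{n}\Big\{Q(x^{k+1},n)+\tfrac{\lambda_k}2\|n-n^k\|^2\Big\}.
$$

Ties in the $x$-step are broken lexicographically in favor of open facilities. The algorithm stops when $x^{k+1}=x^k$ and $\|n^{k+1}-n^k\|$ is below a positive tolerance. There are three variants.

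- The *exact* variant has $P=Q=F$.
- The *sample average approximation* (SAA) has $P=Q=F_M$. Here $F_M$ is (1) with $\Psi(z)$ replaced by $\frac1M\sum_{t=1}^M(\zeta^t+z)_+$, for independent standard normal $\zeta^t$.
- The *piecewise-linear approximation* (PWLA) has $P=S_M$ and $Q=F$. Here $S_M$ is (1) with $\Psi$ replaced by its linear interpolant $\Psi_M$ on breakpoints $z^0<\dots<z^M$.

Unless stated otherwise, $\lambda_k=0$.

### 3.3. An Upper Bound

Viewed as a function of $h_j$, the effort $n_j$ is strictly convex, and the other terms of $F$ and $F_M$ are convex. Each plan $x$ therefore has a unique optimal effort vector $n(x)$.

**Proposition 1.** *The exact and SAA variants stop within $|\mathcal X|+1$ iterations. If $u=0$, they stop within $\binom mp+1$ iterations.*

*Proof.* We write the proof for $F$; it is the same for $F_M$. For $k\ge1$,
$$F(x^{k+1},n^{k+1})\le F(x^{k+1},n^k)\le F(x^k,n^k).$$
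Suppose that $x^l=x^k$ for some $l>k$. Then both inequalities are equalities, so $n^{k+1}=n^k$ by uniqueness. The iterates are therefore constant from index $k+1$ on, and $x^{k+1}=x^l=x^k$. Hence the first repeated plan stops the algorithm. If $u=0$, the objective is nonincreasing in $x$, and the tie-breaking rule selects only plans with $|x|=p$. ∎

## 4. Worst-Case Analysis of the Exact Algorithm

### 4.1. Main Theorems

**Theorem 1 (Zero Installation Costs).** *Let $1\le p<m$ and $R\ge1$ be integers, and let $N=\binom mp$. There is an instance with $u=0$, with $O(m^2)$ customers who all have the standard curve, and with rational data of $O(m+\log R)$ bits each, on which the exact variant started at $n^0=0$ behaves as follows.*

*(i) The iterates $x^1,\dots,x^N$ are the $N$ distinct plans with $|x|=p$.*

*(ii) The pair $(x^N,n^N)$ is globally optimal, and $F(x^k,n)\ge R\,F(x^N,n^N)$ for all $k<N$ and all $n$.*

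*(iii) Only one customer has positive effort in $n^1,\dots,n^{N-1}$.*

**Theorem 2 (General Installation Costs).** *Let $m\ge2$ and $1\le p\le m$. There is an instance with $O(m^2)$ customers and rational data of $O(m)$ bits each on which the exact variant, started at $n^0=0$, visits every plan in $\mathcal X$. All customers but one have the standard curve.*

**Corollary 1 (Proximal Terms).** *For every $\bar\lambda>0$, the costs in Theorems 1 and 2 can be multiplied by a common factor so that the same plans are visited, in the same order, for all choices of $\lambda_k\in[0,\bar\lambda]$.*

Both bounds in Proposition 1 are thus attained by the exact variant. In particular, its worst case for $p=m$ is exactly $2^m+1$ iterations.

### 4.2. Proofs

The effort of one customer, the *clock*, records a linear code of the current plan and penalizes the squared distance from that code. The other customers reward progress along the list of plans by just enough to pay for one step at a time.

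Define
$$\ell(x)=\sum_{i=1}^m(2^m+2^{i-1})x_i,\qquad L=(m+1)2^m.$$
The code $\ell$ takes distinct integer values in $[0,L]$. It orders plans first by size and then as binary numbers. Let $\mathcal Y$ be either $\mathcal X$ or $\mathcal Y_p=\{x:|x|=p\}$. List its elements as $v^1,\dots,v^N$ in increasing order of $\ell_k=\ell(v^k)$, and set
$$\Gamma(v^1)=0,\qquad \Gamma(v^{k+1})=\Gamma(v^k)+(\ell_{k+1}-\ell_k)^2+1.$$
Then $0\le\Gamma\le L^2+2^m\le2L^2$.

**Lemma 1 (The Reward Function).** *Let $E_k(x)=(\ell(x)-\ell_k)^2-\Gamma(x)$.*

*(i) For $k<N$ and $x\in\mathcal Y\setminus\{v^{k+1}\}$, we have $E_k(x)\ge E_k(v^{k+1})+1$.*

*(ii) There are vectors $w^0,\dots,w^m\in\{0,1,2\}^m$ and functions $\gamma_i:\{0,\dots,2m\}\to[0,2L^2]$ such that $\Gamma(x)=\sum_{i=0}^m\gamma_i(w^i\cdot x)$ on $\mathcal Y$.*

*Proof.* (i) The difference $E_k(v^l)-E_k(v^k)$ is nonnegative for $l\le k$ and equals $-1$ for $l=k+1$. Let $l=k+r$ with $r\ge2$, and let $\Delta_1,\dots,\Delta_r\ge1$ be the successive increments of $\ell$. The difference is then
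$$\Big(\sum_s\Delta_s\Big)^2-\sum_s\Delta_s^2-r\ge r(r-1)-r\ge0.$$

(ii) For $1\le s\le i\le m$, list the $s$-element plans in increasing order of $\ell$, from $\{1,\dots,s\}$ to $\{1,\dots,s-1,i\}$. Let $g(s,i)\in[0,2L^2]$ be the sum of $\Delta^2+1$ over the increments $\Delta$ of $\ell$ along this list.

Take $x=\{i_1<\dots<i_r\}\in\mathcal Y$, and let $x^{(s)}=\{1,\dots,s\}\cup\{i_{s+1},\dots,i_r\}$. Then $x^{(0)}=x$ and $x^{(r)}=\{1,\dots,r\}$. The plans of $\mathcal Y$ from $x^{(s)}$ to $x^{(s-1)}$ all have size $r$ and agree above position $i_s$. They are exactly the plans in the list defining $g(s,i_s)$, with $\{i_{s+1},\dots,i_r\}$ added to each. Adding a common set does not change the increments, so $\Gamma(x^{(s-1)})-\Gamma(x^{(s)})=g(s,i_s)$. Summing over $s$ gives
$$\Gamma(x)=\Gamma(\{1,\dots,r\})+\sum_{s=1}^r g(s,i_s).$$

Let $w^0\cdot x=|x|$, and let $\gamma_0(r)=\Gamma(\{1,\dots,r\})$ for each size $r$ occurring in $\mathcal Y$. For $i\ge1$, let $w^i\cdot x=2(x_1+\dots+x_{i-1})+x_i$. This number is even if $x_i=0$, and it equals $2s-1$ if $i$ is the $s$th open facility. Set $\gamma_i(2s-1)=g(s,i)$ for $1\le s\le i$, and set all remaining values to zero. ∎

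We use part (ii) to extend $\Gamma$ to $\{0,1\}^m$. A *hinge* is a function $q(\mu-w\cdot x)_+$ with weight $q>0$, a positive integer $\mu$, and $w\in\{0,1,2\}^m$. If $\psi$ has nonnegative second differences on $\{0,\dots,S\}$, then

$$
\psi(s)=\text{an affine function of }s+\sum_{t=1}^{S-1}\big[\psi(t-1)-2\psi(t)+\psi(t+1)\big](t-s)_+, \tag{4}
$$

so $\psi(w\cdot x)$ is an affine function plus a sum of hinges.

**Lemma 2 (Static Customers).** *Let $K=11(m+1)L^2$.*

*(i) On $\{0,1\}^m$, the function $K|x|^2-3\ell(x)^2-\Gamma(x)$ is an affine function plus $O(m^2)$ hinges, with all coefficients of magnitude $2^{O(m)}$.*

*(ii) Any $J$ hinges can be represented by $J$ plain customers with the standard curve, called static, whose optimal efforts are zero for every plan. At zero effort, their total cost exceeds the sum of their means and the hinges by an amount in $[0,1/50]$.*

*Proof.* (i) The functions $\psi_i(s)=2L^2s^2-\gamma_i(s)$ have nonnegative second differences, so (4) applies to each $\psi_i(w^i\cdot x)$. After subtracting these terms, we are left with the quadratic
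$$K|x|^2-3\ell(x)^2-2L^2\sum_{i=0}^m(w^i\cdot x)^2.$$
For $i\ne i'$, its coefficient of $x_ix_{i'}$ is at least $2\big(K-3L^2-8(m+1)L^2\big)\ge0$. The claim follows from $x_i^2=x_i$ and $x_ix_{i'}=x_i+x_{i'}-1+(1-x_i-x_{i'})_+$.

(ii) Represent $q(\mu-w\cdot x)_+$ by a customer with weight $q$, mean $\mu$, capacities $w$, $d=1$, and $\sigma=1/(20J\lceil q\rceil)$. By (3), its error lies between $0$ and $q\sigma\phi(0)\le1/(50J)$. The derivative of (2) in $n$ is at least $1-q\sigma\phi(0)/2\ge0.99$. ∎

The clock is the plain customer with the standard curve and data
$$\mu=1,\qquad\sigma=2,\qquad D_i=\varepsilon(2^m+2^{i-1}),\qquad q=\frac{8}{\phi(1)\varepsilon^2},\qquad d=\frac1{\varepsilon^2}.$$
Its open capacity is $\varepsilon\ell(x)$. Let $Z(x,n)$ denote its cost (2), and let $\kappa=8\Phi(1)/(\phi(1)\varepsilon)$.

**Lemma 3 (The Clock).** *There is an absolute constant $C$ such that the following hold whenever $b\ge4$ and $\varepsilon L\le1/C$.*

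*(i) If $n'$ is the clock's optimal effort for plan $x'$, then for every $x$,*
$$\big|Z(x,n')-Z(0,n')+\kappa\ell(x)-4\ell(x)^2+2\ell(x)\ell(x')\big|\le C\varepsilon L^3.$$

*(ii) If $\ell(x)>\ell(x')$, then $Z(x,0)+\kappa\ell(x)\ge Z(x',0)+\kappa\ell(x')+4/\varepsilon$.*

*Proof.* (i) Since $n=4/h^2-1$, the first-order condition at capacity $y$ is $h^3\phi((1-y)/h)=\phi(1)$. Equivalently,
$$3\ln h-\frac{(1-y)^2}{2h^2}+\frac12=0.$$
At $(y,h)=(0,1)$ this equation holds, and the partial derivatives of its left side in $y$ and $h$ are $1$ and $4$. It therefore has a smooth solution $h^*(y)$ near $y=0$, with $h^*(0)=1$ and slope $-1/4$. The corresponding effort is close to $3$. It is thus feasible, and it is optimal by convexity in $h$.

Let $\Theta(y,y')=f(1-y,h^*(y'))-f(1,h^*(y'))$. This smooth function involves none of the parameters. It satisfies $\Theta(0,y')=0$ and $\partial_y\Theta=-\Phi((1-y)/h^*(y'))$. Taylor's theorem gives
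$$\Theta(y,y')=-\Phi(1)y+\phi(1)\Big(\frac{y^2}2-\frac{yy'}4\Big)+O\big((|y|+|y'|)^3\big).$$
Substitute $y=\varepsilon\ell(x)$ and $y'=\varepsilon\ell(x')$, and multiply by $q$.

(ii) For $y\ge0$, the slope of $f(1-y,2)$ in $y$ is at least $-\Phi(1/2)$. So the left side grows by at least $8\big(\Phi(1)-\Phi(1/2)\big)/(\phi(1)\varepsilon)>4/\varepsilon$ per unit of $\ell$. ∎

We will make the remaining costs reproduce

$$
H(x)=\kappa\ell(x)-3\ell(x)^2-\Gamma(x).
$$

Suppose that $\varepsilon$ satisfies Lemma 3 and $C\varepsilon L^3\le1/10$. If $n'$ is the clock's optimal effort for $v^k$, then

$$
Z(x,n')+H(x)=\text{constant}+E_k(x)\quad\text{up to an error of at most }1/10. \tag{5}
$$

Moreover, for $x\in\mathcal Y\setminus\{v^1\}$,

$$
Z(x,0)+H(x)\ge Z(v^1,0)+H(v^1)+4/\varepsilon-5L^2. \tag{6}
$$

Lemma 2 produces $H$ only together with the term $K|x|^2$. This term is constant on $\mathcal Y_p$. On $\mathcal X$, we neutralize it with a second learning customer, the *gate*.

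**Lemma 4 (The Gate).** *Let $m\ge2$ and $b=4$. There are a function $\chi$ on $\{0,\dots,m\}$ and a plain customer, whose cost $Z_g(|x|,n)$ depends on $x$ only through $|x|$, with the following properties.*

*(i) The function $\chi(s)-Ks^2$ has nonnegative second differences.*

*(ii) If $n'$ is the customer's optimal effort for a plan of size $r<m$, then $\chi(s)+Z_g(s,n')$ is minimized at $s=r+1$, and also at $s=r$ when $r\ge1$.*

*(iii) For all $s$, $|\chi(s)|+Z_g(s,0)\le10^4Km^3$.*

We say that an instance *forces* the list $v^1,\dots,v^N$ if, with $\tilde n^0=0$ and $\tilde n^k=n(v^k)$,

$$
F(x,\tilde n^k)\ge F(v^{k+1},\tilde n^k)+\tfrac12\qquad\text{for }0\le k<N\text{ and }x\in\mathcal X\setminus\{v^{k+1}\}. \tag{7}
$$

The exact variant started at zero then generates this list. The margin in (7) lets us remove irrational data.

**Lemma 5 (Rounding and Proximal Terms).** *Suppose that an instance forces a list, and that its customers are plain customers with the standard curve and possibly the gate. Let $U\ge2$ bound $m$, $|\mathcal J|$, $b$, and all $q_j,\mu_j,\sigma_j,1/d_j$. For a sufficiently large $t=O(\log U)$, rounding all $u_i,d_j,q_j$ up to multiples of $2^{-t}$ changes $F$ by less than $1$ and preserves the first $N$ plans generated from $n^0=0$. Given $\bar\lambda$, these plans are also preserved for all $\lambda_k\in[0,\bar\lambda]$ once the costs are multiplied by a sufficiently large factor.*

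Lemmas 4 and 5 are proved in the EC.

*Proof of Theorem 1.* Take $\mathcal Y=\mathcal Y_p$, so that $v^N=\{m-p+1,\dots,m\}$. Choose $1/\varepsilon$ to be an integer of size $2^{O(m)}$ such that (5) holds and the gap in (6) is at least $1$.

*Step 1: the list.* By Lemma 2(i), $H(x)+K|x|^2$ is an affine function plus hinges. Subtract a multiple of $|x|$ so that every linear coefficient is at most $-1$, and use $-x_i=(1-x_i)_+-1$. This gives $O(m^2)$ hinges whose sum is $H$ plus a constant on $\mathcal Y_p$. For each $i$, they include $(1-x_i)_+$ with weight at least $1$.

*Step 2: the final drop.* Let $W\ge4$ be chosen below, and set $b=W$. For each $i\le m-p$, add the hinge $W(p-\tilde w^i\cdot x)_+$, where $\tilde w^i$ has entries $2$ before position $i$, $0$ at position $i$, and $1$ after it. On $\mathcal Y_p$, this hinge equals $W(x_i-x_1-\dots-x_{i-1})_+$. It is $W$ if $i$ is the first open facility and $0$ otherwise. These hinges therefore sum to $0$ at $v^N$ and to $W$ at every other plan in $\mathcal Y_p$.

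Also add a plain customer with the standard curve, mean $p$, $\sigma=1/W$, $q=W^2/\phi(0)$, and $d=1$. Its capacities are $2$ for $i\le m-p$ and $1$ otherwise. At $v^N$, its cost above its mean is $n+W/\sqrt{1+n}$. At every other plan in $\mathcal Y_p$, it has a capacity surplus of at least $1$. By (3), its cost above its mean at zero effort is then at most $We^{-W^2/2}<1/100$. Its cost derivative in $n$ is at least $0.99$, so its optimal effort is zero. Thus, while this customer has zero effort, the terms added in Step 2 are constant on $\mathcal Y_p$ up to $1/100$.

The instance consists of this customer, the clock, and static customers for all the hinges.

*Step 3: the list is forced.* In $\tilde n^0,\dots,\tilde n^{N-1}$, only the clock can have positive effort. For $x\in\mathcal Y_p$, Lemma 1(i), (5), and (6) give a margin of at least $1-\frac2{10}-\frac1{50}-\frac1{100}>\frac12$. If $|x|<p$, complete $x$ to a plan in $\mathcal Y_p$. No customer's cost increases, and the hinges $(1-x_i)_+$ lower the total by at least $1-\frac1{50}$. Hence (7) holds.

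*Step 4: the cost ratio.* Every plan other than $v^N$ is contained in a plan of $\mathcal Y_p\setminus\{v^N\}$. By (3) and the hinges of Step 2, it costs at least $W$ for every $n$.

Let $B=2^{O(m)}$ be an integer exceeding, by at least $1$, the sum of all means, the clock's cost at $(v^N,0)$, and the hinges of Step 1 at $v^N$. It does not depend on $W$. Set $W=(4RB)^3$. Giving effort $W^{2/3}$ to the last customer and zero to all others shows that
$$F(v^N,n(v^N))\le B+2W^{2/3}\le\frac{3W}{4R}.$$

Finally, round the data by Lemma 5. This preserves (i). It preserves (ii) because $W-1\ge 3W/4+R$. For sufficiently fine rounding, the derivatives bounded below by $0.99$ remain positive, which gives (iii). ∎

*Proof of Theorem 2.* Take $\mathcal Y=\mathcal X$ and $b=4$. Choose $1/\varepsilon$ to be an integer of size $2^{O(m)}$ such that (5) holds and the gap in (6) is at least $1+2\cdot10^4Km^3$. This is possible because neither $K$ nor the gate depends on $\varepsilon$. Write
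$$H(x)+\chi(|x|)=\big(H(x)+K|x|^2\big)+\big(\chi(|x|)-K|x|^2\big).$$
By Lemma 2(i), Lemma 4(i), and (4), this is an affine function plus $O(m^2)$ hinges. Use its nonnegative linear coefficients as installation costs, and turn the negative ones into hinges $(1-x_i)_+$. The instance consists of the clock, the gate, and static customers for all the hinges.

For $k=0$, (7) follows from (6) and Lemma 4(iii). Let $1\le k<N$ and $r=|v^k|$, so that $r<m$. Let $n'$ be the gate's effort in $\tilde n^k$. By (5), up to an error of $\frac1{10}+\frac1{50}$,
$$F(x,\tilde n^k)=\text{constant}+E_k(x)+\big[\chi(|x|)+Z_g(|x|,n')\big].$$
The plan $v^{k+1}$ has size $r$ or $r+1$, and it has size $1$ if $r=0$. So it minimizes the bracket by Lemma 4(ii). It minimizes $E_k$ with margin $1$ by Lemma 1(i). Hence (7) holds, and Lemma 5 gives rational data. ∎

Corollary 1 is the last assertion of Lemma 5, applied to these two instances.

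## 5. Worst-Case Analysis of the Approximations

### 5.1. The Sample Average Approximation

Sampling creates kinks in the objective. We use the kinks of the largest observation to build a binary counter.

**Theorem 3 (Exponential Runs under SAA).** *Let $m\ge2$, $M\ge1$, and $\beta\in(0,1)$. There is an instance with $p=m$, one customer with the standard curve, and rational data of $O(m+\log(M/\beta))$ bits each, with the following property. With probability at least $1-2^{-M}-\beta$ over the sample, SAA started at $n^0=0$ visits at least $2^{m-1}$ distinct plans.*

*Proof.* Let $a=1/\lceil2M^2/\beta\rceil$, and let $\bar\zeta$ be the largest observation. Consider the event that $a\le\bar\zeta\le1/a$ and all other observations are at most $\bar\zeta-a$. It fails only if all observations are negative, some observation lies in $[0,a)$ or above $1/a$, or two observations differ by less than $a$. The failure probability is therefore at most
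$$2^{-M}+Ma\phi(0)+Ma^2+\frac{M^2a}{2\sqrt\pi}\le2^{-M}+\beta.$$
Assume that the event holds.

Set $\mu=2^m+17Ma^{-6}$, $\sigma=\mu/a$, $d=1$, $b=4a^{-4}$, and $c_0=3$. Facility 1 has $c_1=2$, $D_1=1$, and $u_1=0$. Each facility $i\ge2$ has $c_i=1$, $D_i=2^{i-2}$, and $u_i=(2-\frac3{2M})D_i$. With $y=\sum_{i\ge2}2^{i-2}x_i$, the objective is
$$F_M=3\mu+n-x_1-\frac{3y}{2M}+\frac1M\sum_{t=1}^M\big[(\zeta^th+y+x_1-\mu)_++(\zeta^th+y-\mu)_+\big].$$
Opening facility 1 never increases $F_M$, so the tie-breaking rule always gives $x_1=1$. At $n^0=0$ we have $\bar\zeta h\ge\mu$. The slope in $y$ is then at least $1/(2M)$, and the first plan has $y=0$.

Consider the $n$-step at a given $y$, and let $h_y=(\mu-y-1)/\bar\zeta$. Then $h(b)\le a\mu/2\le h_y\le\sigma$, so $h_y$ is attainable. For $h\le h_y$, the sample average vanishes, and $n=\sigma^2/h^2-1$ decreases in $h$. For $h>h_y$, the sample average has slope at least $a/M$, whereas $n$ has slope
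$$-\frac{2\sigma^2}{h^3}\ge-\frac{16}{a^5\mu}>-\frac aM.$$
The $n$-step therefore returns $h=h_y$.

In the next $x$-step, denote the new value of $y$ by $y'$. The largest observation contributes $\frac1M[(y'-y)_++(y'-y-1)_+]$. Since $ah_y\ge1$, the other observations contribute nothing for $y'\le y+1$, and their contributions are nondecreasing in $y'$. The slope of $F_M$ in $y'$ is thus negative up to $y+1$ and at least $1/(2M)$ afterward. Hence $y'=y+1$ whenever $y<2^{m-1}-1$, and the algorithm visits $y=0,1,\dots,2^{m-1}-1$. ∎

By Proposition 1, this count is within a factor of two of the largest possible.

### 5.2. The Piecewise-Linear Approximation

PWLA uses different objectives in its two steps, so the argument of Proposition 1 does not apply. Following ARK, call $(x,n)$ a *hybrid stationary point* if $x$ minimizes $S_M(\cdot,n)$ and $n$ is stationary for $F(x,\cdot)$, which by convexity means $n=n(x)$. Their Theorem 6 shows that limits of such points under grid refinement are block stationary for $F$. On a given grid, there may be no such point.

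**Theorem 4 (Cycling under PWLA).** *Let $z^0<\dots<z^M$ be breakpoints with $M\ge2$ and $z^1<0$. There is an instance with two facilities, $p=1$, and one customer with the standard curve, in which every argument of $\Psi$ lies in $[z^0,z^M]$ and no hybrid stationary point exists. From every $n^0$, PWLA alternates between two plans forever.*

*Proof.* Choose $z^0<\alpha_0<z^1<\alpha_1<\alpha_2<\min\{z^2,0\}$. Since $\phi(\alpha_1)<\phi(\alpha_2)$, there are $\theta\in(0,1)$ and $d>0$ with
$$\phi(\alpha_1)<2d<\theta\phi(\alpha_0)+(1-\theta)\phi(\alpha_2).$$
Set $\mu=-\alpha_0$, $\sigma=1$, $D_i=\alpha_i-\alpha_0$, and $(c_0,c_1,c_2)=(2,1,1+\theta)$. Then (1) gives
$$
\begin{aligned}
F(\{1\},n)&=u_1-D_1+2\mu+dn+h\Psi(\alpha_1/h),\\
F(\{2\},n)&=u_2-(1-\theta)D_2+2\mu+dn+\theta h\Psi(\alpha_0/h)+(1-\theta)h\Psi(\alpha_2/h).
\end{aligned}
$$
At $n=0$ we have $h=1$ and $h'=-1/2$, so the first function has positive derivative and the second has negative derivative. Choose $b>0$ so small that these signs persist on $[0,b]$, and so that $\alpha_0/h\in(z^0,z^1)$ and $\alpha_1/h,\alpha_2/h\in(z^1,z^2)$ throughout. Then $n(\{1\})=0$ and $n(\{2\})=b$.

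Write $\Psi_M(z)=s_kz+t_k$ on $[z^{k-1},z^k]$. We have $s_1<s_2<1$, and continuity at $z^1$ gives $t_2-t_1=(s_1-s_2)z^1>0$. Consequently,
$$S_M(\{1\},n)-S_M(\{2\},n)=u_1-u_2+\text{constant}+\theta(t_2-t_1)h(n)$$
is strictly decreasing in $n$. Choose $u_1,u_2\ge0$, one of them zero, so that this difference vanishes at $n=b/2$. Because the slopes of $\Psi_M$ are below $1$, the empty plan is always strictly worse than opening the free facility.

The unique minimizer of $S_M$ is therefore $\{2\}$ at $n=0$ and $\{1\}$ at $n=b$. No plan is optimal at its own optimal effort, and the iterates alternate between $(\{1\},0)$ and $(\{2\},b)$. ∎

The instance must depend on the grid. For a fixed instance and a sufficiently fine grid, every minimizer of $S_M(\cdot,n(x))$ also minimizes $F(\cdot,n(x))$, for each of the finitely many plans $x$. The argument of Proposition 1 then shows that PWLA stops.

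## 6. Conclusion and Future Research

Without a proximal term, exact block coordinate descent for the FLP with demand learning always terminates. In the worst case, however, it visits every plan that enumeration would, and stopping it early can be arbitrarily costly. Sampling can produce exponential runs with one customer, and interpolating only the location step can destroy termination. Any better guarantee must therefore restrict the instances or change the algorithm.

Two questions remain open. First, if all customers have the standard curve and $p$ is arbitrary, the largest number of plans visited by the exact variant lies between $\binom m{\lfloor m/2\rfloor}$ and $2^m$. We have not closed this gap of order $\sqrt m$. Second, our instances rely on finely tuned data, and a smoothed analysis might explain the short running times seen in practice.

## Electronic Companion

### EC.1. Proof of Lemma 4

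Let $\delta=10^{-5}m^{-4}$, and define the learning curve as the inverse of
$$n=1-\eta+\delta(1/\eta-1),\qquad\eta\in(0,1].$$
This function is smooth and strictly convex, has negative derivative, and maps $(0,1]$ onto $[0,\infty)$. Its inverse therefore meets the conditions of Section 3.1.

The gate has unit capacities, $\mu=1/2$, $\sigma=2m$, weight $A=2000Km^2$, and $d=A\sigma\phi(1)$. For a plan of size $r$, let $a_r=|r-\frac12|$. The derivative of the gate's cost in $h$ is
$$A\big[\phi(a_r/h)-\phi(1)(1+\delta\sigma^2/h^2)\big].$$
This expression increases in $h$. It is negative at $h=a_r$, and it is positive at $h=\sigma$ because $\phi(1/2)>(1+\delta)\phi(1)$. Its root $h_r$ exceeds $1/2$, so the corresponding effort is below $1+4m\delta<b$ and is optimal. Since $a_0=a_1$, we have $h_0=h_1$.

Let $z_r=a_r/h_r\in(0,1)$. The first-order condition gives $e^{(1-z_r^2)/2}\le1+16\delta m^2$, and hence $1-z_r\le32\delta m^2$. For $1\le r<m$, define
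$$\rho_r=f\big(\tfrac12-r,h_r\big)-f\big(-\tfrac12-r,h_r\big)=\int_0^1\Phi\big(-z_r(1+s/a_r)\big)\,ds\in[0,1].$$
Let $\bar\rho_r$ be the same integral with $z_r$ replaced by $1$. Because $1+s/a_r\le3$,
$$|\rho_r-\bar\rho_r|\le3\phi(0)\cdot32\delta m^2\le39\delta m^2.$$
For $1\le r\le m-2$, the arguments of $\Phi$ in $\bar\rho_r$ and $\bar\rho_{r+1}$ lie in $[-3,-1]$, so
$$\bar\rho_{r+1}-\bar\rho_r\ge\phi(3)\int_0^1\Big(\frac s{a_r}-\frac s{a_r+1}\Big)ds\ge\frac{\phi(3)}{2m^2}\ge\frac{0.0022}{m^2}.$$
It follows that $\rho_{r+1}-\rho_r\ge10^{-3}/m^2$, that is, $A(\rho_{r+1}-\rho_r)\ge2K$.

Set $\chi(0)=0$, $\chi(1)=A\rho_1-2K$, and $\chi(r+1)=\chi(r)+A\rho_r$ for $1\le r<m$. All second differences of $\chi$ are at least $2K$, which proves (i).

For $1\le r<m$, the function $s\mapsto\chi(s)+Af(\frac12-s,h_r)$ is convex on $\{0,\dots,m\}$ and takes equal values at $r$ and $r+1$. Both points are therefore minimizers. The case $r=0$ follows from $h_0=h_1$. This proves (ii).

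Finally, $|\chi|\le Am+2K$, and $Z_g(s,0)\le\frac12+2mA$ by (3). This proves (iii). ∎

### EC.2. Proof of Lemma 5

If the gate is present, enlarge $U$ so that $1/\delta\le U$. This changes $\log U$ by at most a constant factor. Let $\tau=U^{-8}/64$. We first show that the list is generated whenever each step minimizes $F$ to within $\tau$.

As a function of $h_j\le\sigma_j$, the sampling cost $d_jn_j$ has second derivative at least $6d_j/\sigma_j^2$ for the standard curve and at least $2d_j\delta/\sigma_j^2$ for the gate. Both bounds are at least $2U^{-4}$, and the remaining cost is convex in $h_j$. A $\tau$-optimal $n$-step therefore puts each $h_j$ within $U^2\sqrt\tau$ of its optimal value.

By (3), a difference $F(x,n)-F(x',n)$ has derivative at most $q_j\phi(0)\le U$ in absolute value with respect to each $h_j$. So this difference changes by at most $U^4\sqrt\tau=1/8$. The margin in (7) remains at least $3/8>\tau$, and the next $x$-step selects $v^{k+1}$. Induction on $k$ proves the claim.

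By (2) and (3), $F$ is affine in $(u,d,q)$, with coefficients at most $1$, $U$, and $2U$, respectively. Rounding to multiples of $2^{-t}$ thus changes $F$ by at most $4U^22^{-t}$, which is at most $\tau/4$ for a suitable $t=O(\log U)$. Exact steps for the rounded instance are then $\tau/2$-optimal for $F$.

Finally, multiply $u$, $d$, and $c$ by a factor of at least $\bar\lambda|\mathcal J|b^2/\tau$. In the original cost units, the proximal term then lies in $[0,\tau/2]$, so every step remains $\tau$-optimal. ∎
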